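# Rate of Convergence of an Accelerated Reduced Gradient Method with Segment Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou [1] proved that a reduced gradient method for

$$(P)\qquad \min_{x\in R}f(x),\qquad R=\{x\in E^n\mid Ax=b,\ x\ge0\},\quad b\in E^m,$$

is eventually linearly convergent if all extreme points of $R$ are non-degenerate and $f$ is twice continuously differentiable and strongly convex. The ratio depends on $A$.

Here the basis is replaced by a list of $O(m)$ line segments and the method is accelerated. Suppose that $f$ is convex with an $L$-Lipschitz gradient on $\{x\ge0\}$ and grows quadratically on $R$ with modulus $\mu$. Suppose also that $L$, $\mu$ and one non-degenerate feasible point are known, and put $\kappa=L/\mu$. Then the iterates are feasible and converge R-linearly to an optimal solution. Accuracy $\varepsilon$ requires

$$O\big(\sqrt\kappa\,\log(1/\varepsilon)\big)\ \text{ gradients and }\ O\big((\sqrt\kappa+m)\log(1/\varepsilon)+\Gamma\big)\ \text{ pivotal operations},$$

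each operation costing $O(mn+m^3)$ real arithmetic operations. The number $\Gamma$ is a logarithmic measure of the starting basis. The implied constants are absolute, though very large. The result also holds under Zhou's hypotheses when the parameter $L$ is large enough.

## I Hypotheses and Notations

Let $A$ be $m\times n$ of rank $m\ge1$, and let $X=\{x\in E^n\mid x\ge0\}$. We write $R^*$ for the set of optimal solutions and $f^*$ for the optimal value. A basis is a set $I$ of $m$ indices whose columns form a nonsingular matrix $A^I$. Our first two hypotheses are the following.

**(H1)** A point $x^0\in R$ and a basis $I$ with $x^0_i>0$ for $i\in I$ are given.

**(H2)** $f$ is convex and differentiable on $X$, and $\nabla f$ is $L$-Lipschitz on $X$.

Hypothesis (H1) allows degenerate extreme points and degenerate solutions. If all extreme points are non-degenerate, as in [1], any feasible point can serve as $x^0$, because its support contains the support of an extreme point.

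The algorithm of [1] descends from those of Wolfe [2], Yue and Han [3] and Wang [4]. Its ratio cannot be bounded in terms of $f$ alone. Take $A=(1,M,-M)$, $b=1$, $f(x)=\frac12\|x-(1,0,0)'\|^2$, and start at $(1,1,1)'$ with the basis $\{1\}$. While this basis is kept, each step multiplies the error by at least $1-1/(3+6M^2)$.

Luo and Tseng [5] obtained asymptotic linear rates for reduced-gradient projection algorithms from an error bound, whose constants depend on the constraints. Rates free of such constants are known if each iteration projects exactly onto $R$ [6]. That projection is a quadratic program, solvable in time linear in $n$ when $m$ is fixed [7].

The closest complexity bounds use cutting planes on the $m$ multipliers. For strongly convex problems, Xu [8] needs $O(m\sqrt\kappa\log^3(1/\varepsilon))$ gradients. For saddle problems with a block of dimension $m$, Gladin et al. [9] need $O(m\sqrt\kappa\log(m/\varepsilon)\log(1/\varepsilon))$; see also [10]. Reversing the two loops, as is also done in [9], saves gradients but solves an $m$-dimensional problem for each of them. Fomin and Gasnikov [11] avoid accurate inner solves, but still run a block of accelerated steps for each cut. These works allow nonlinear coupling, which we do not. For $(P)$ we know of no published bound of order $(\sqrt\kappa+m)\log(1/\varepsilon)$ for operations as cheap as ours.

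A prime denotes transposition, $E$ is the unit matrix, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\hat p=p/\|p\|$ and $\hat 0=0$.

A **segment basis** is a list of $N$ triples $(d_j,c_j,u_j)\in E^n\times(-1,1)\times E^m$ with $\|d_j\|\le1$ and $\|u_j\|\le1$, such that the matrix $B$ below is nonsingular:

$$\omega_j=1-c_j^2,\qquad Z=\sum_j\omega_jd_ju_j',\qquad B=AZ .$$

Here $d_j$ spans a segment, $c_j$ is the current position on it, and $u_j$ is a label. The displacements still available form the convex set

$$\Delta=\Big\{\sum_j(s_j-c_j)d_j\ \Big|\ |s_j|\le1\Big\}\ni0 .$$

Put $p_j=B^{-1}Ad_j$, so that $\sum_j\omega_jp_ju_j'=E$. Define

$$\sigma_j=\omega_j(\|d_j\|+\|p_j\|),\qquad W_1=Z'Z+\sum_j\omega_j\|d_j\|u_ju_j',\qquad W_2=\sum_j\omega_j\|p_j\|u_ju_j',$$

$$\varphi=\frac12\operatorname{tr}W_1-\log\frac{|\det B|}{\sqrt{\det AA'}}-\frac m2 .$$

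Several ideas are borrowed. A determinant potential with insertions and deletions appears in Vaidya's method [12] and is related to the method of inscribed ellipsoids [13]. The normalization of the labels is modelled on Lewis's change of density [14]. The use of two trial points in (P4) below follows the extragradient idea [15]. The outer recursion is Nesterov's method [16] in the form of [17], restarted as in [6].

## II Algorithm

Fix the constants

$$a=10^{-6},\qquad \delta=a/1000,\qquad N_0=30m/\delta^2,\qquad c_0=a/100 .$$

For $z\in X$ and $h\in E^n$ let

$$\ell(v,y)=h'v+\tfrac12\|v-z\|^2-y'(Av-b),\qquad v(y)=(z-h+A'y)_+,\qquad \psi(y)=\ell(v(y),y).$$

Since $v(y)$ minimizes $\ell(\cdot,y)$ over $X$,

$$\ell(v,y)\ge\psi(y)+\tfrac12\|v-v(y)\|^2\qquad(v\in X).\tag{2.1}$$

**Pivotal process.** The input is $(z,h,b)$ and a segment basis with $N\le N_0+1$. Set $t=0$ and $V=q=z^+=0$. While $t<1$, perform the first applicable operation below.

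**(P1)** If $s'W_1s>4$ for a unit vector $s$, replace every $u_j$ by $u_j-\frac12(u_j's)s$.

**(P2)** If $\Lambda=s'W_2s>25$ for a unit vector $s$, put $\alpha=1/(2\Lambda)$. Replace every $u_j$ by
$$u_j-\alpha(u_j's)s+\tfrac12\alpha(u_j's)^2\hat p_j .$$

**(P3)** If $N>N_0$, choose $j$ minimizing $\sigma_j\|u_j\|^2$. If $\omega_j\|p_j\|>10$, add $\hat p_j/(\omega_j\|p_j\|)$ to $u_j$. Otherwise delete the $j$-th triple.

**(P4)** Put $\chi_j=\omega_j\big(d_j'Zu_j+\frac12\|d_j\|\|u_j\|^2-u_j'p_j\big)$ and determine $y$ from
$$B'y=Z'(h+q)-2\sum_jc_j\chi_ju_j.\tag{2.2}$$
Compute
$$v=v(y),\qquad p=B^{-1}(Av-b),$$
$$\bar y=y-\tfrac18(B')^{-1}\hat p,\qquad \bar v=v(\bar y),\qquad \bar p=B^{-1}(A\bar v-b),$$
$$\beta=\min\Big\{1-t,\ \frac a{1+\|p\|+\|\bar p\|}\Big\},\qquad v^\circ=\frac{v+\bar v}2,\qquad p^\circ=\beta\,\frac{p+\bar p}2 .$$
Update simultaneously
$$t\leftarrow t+\beta,\quad V\leftarrow V+\beta v^\circ,\quad z^+\leftarrow z^++\beta\bar v,\quad q\leftarrow q-Zp^\circ,\quad c_j\leftarrow c_j-\omega_ju_j'p^\circ .$$
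Append the triple $(d_0,0,u_0)$, where $d_0=\beta(v-\bar v)/2$ and $u_0=\widehat{p-\bar p}$.

The output is $\tilde v=V+q$, the point $z^+$, and the final segment basis.

Operation (P4) extends the usual reduced gradient step. Suppose the $d_j$ are multiples of the coordinate vectors of a basis $I$, the labels are the coordinate vectors of $E^m$, and $c_j=0$, $q=0$, $z=x\in R$, $h=\rho\nabla f(x)$. Then $y=\rho\,((A^I)')^{-1}\nabla_If(x)$, and $v-Zp$ is exactly the trial point $\tilde x$ of [1].

**Lemma 1.**

(1) $\varphi\ge0$.

(2) Multiplying all $d_j$ by $\lambda\in(0,1]$ increases $\varphi$ by at most $m\log(1/\lambda)$.

(3) If $\|M\|_F\le\frac12$, then $\log\det(E+M)\ge\operatorname{tr}M-\|M\|_F^2$.

(4) If $Y$ is a sum of rank-one matrices whose norms add up to at most $\eta$, then
$$\tfrac12\|Z+Y\|_F^2\le\tfrac12\|Z\|_F^2+\eta\|Z\|+\tfrac12\eta^2 .$$

**Proof.** The Cauchy–Binet and Cauchy–Schwarz inequalities give $|\det AZ|^2\le\det(AA')\det(Z'Z)$. Each singular value $s$ of $Z$ satisfies $\frac12s^2-\log s\ge\frac12$, and (1) follows. Part (2) is clear from the definition. For (3), expand the logarithm and use $|\operatorname{tr}M^k|\le\|M\|_F^k$ for $k\ge2$. For (4), expand the square. ∎

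When (P3) or (P4) is performed, the tests in (P1) and (P2) have failed. Hence

$$\|Z\|\le2,\qquad \sum_j\sigma_ju_ju_j'\preceq30E.\tag{2.3}$$

In the proofs, a superscript $+$ on data of the segment basis denotes the value after an operation.

**Lemma 2.** Each of (P1)–(P3) produces a segment basis. A deletion increases $\varphi$ by at most $a/50$. In every other case $\varphi$ decreases by at least $0.07$.

**Proof.** In (P1), let $T=E-\frac12ss'$. Then $B^+=BT$ and $W_1^+=TW_1T$. So $\varphi$ changes by $\log2-\frac38s'W_1s<-0.8$.

In (P2) we have $\alpha<1/50$ and $W_1\preceq4E$. Put $T=E-\alpha ss'$ and $\tau_j=u_j's$. From $\|Tu_j\|^2\le\|u_j\|^2-\alpha\tau_j^2$ and $\|u_j\|\le1$ we get $\|Tu_j\|\le\|u_j\|-\frac12\alpha\tau_j^2$. Thus no label grows in norm. Next, $B^+=B(E+M)$ with

$$M=-\alpha ss'+\tfrac12\alpha\sum_j\omega_j\|p_j\|\tau_j^2\,\hat p_j\hat p_j',\qquad \operatorname{tr}M=\tfrac14-\alpha,\qquad\|M\|_F\le\tfrac14+\alpha .$$

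By Lemma 1(3), $\log|\det B|$ increases by at least $0.157$. The matrix $Z^+-ZT$ is a sum of rank-one matrices of total norm at most $\frac12\alpha\sum_j\omega_j\|d_j\|\tau_j^2\le2\alpha$. By Lemma 1(4), applied to $ZT$, the term $\frac12\|Z\|_F^2$ increases by at most $0.081$.

In (P3), (2.3) gives $\sigma_j\|u_j\|^2\le30m/N\le\delta^2$ for the chosen $j$. Suppose $\omega_j\|p_j\|>10$. Then $\|u_j\|\le\delta$, and the label moves by less than $0.1$. Also $B^+=B(E+\hat p_j\hat p_j')$, so the determinant doubles. The term $\frac12\operatorname{tr}W_1$ increases by at most $0.205+0.02$. Hence $\varphi$ falls by more than $0.4$.

In the remaining case $\sigma_j\le11$, so $\sigma_j\|u_j\|\le4\delta$. The deletion multiplies $\det B$ by $1-\omega_ju_j'p_j\ge1-4\delta$. It increases $\frac12\operatorname{tr}W_1$ by at most $8\delta+8\delta^2$. So $\varphi$ increases by at most $20\delta=a/50$. ∎

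Let $i$ run over the operations (P4) performed so far, and put

$$\Pi=\varphi+h'q+\tfrac12\|q\|^2+\sum_i\beta_i\Big[h'v_i^\circ+\tfrac12\|v_i^\circ-z\|^2-\psi(\bar y_i)\Big].$$

**Lemma 3.** Operation (P4) produces a segment basis. It changes $\Pi$ by at most $\beta-\bar a/20$, where $\bar a=\beta(1+\|p\|+\|\bar p\|)\le a$.

**Proof.** Put $\gamma=\|p-\bar p\|$. By the definition of $\bar y$,

$$\ell(v,\bar y)=\psi(y)+\tfrac18\hat p'p,\qquad \ell(\bar v,y)=\psi(\bar y)-\tfrac18\hat p'\bar p .$$

Apply (2.1) to both left sides and add. This gives

$$\|v-\bar v\|^2\le\gamma/8.\tag{2.4}$$

Since $\ell(\cdot,y)$ is convex and $v$ minimizes it over $X$,

$$\ell(v^\circ,y)\le\ell(\bar v,y)\le\psi(\bar y)-\tfrac18(\|p\|-\gamma).\tag{2.5}$$

Let $\tau_j=u_j'p^\circ$. As $\|p^\circ\|\le\bar a/2$, (2.3) gives $\sum_j\sigma_j\tau_j^2\le7.5\,\bar a^2$. The new weights are

$$\omega_j^+=\omega_j(1+\zeta_j),\qquad \zeta_j=2c_j\tau_j-\omega_j\tau_j^2,\qquad|\zeta_j|\le3|\tau_j|<1 .$$

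Thus $|c_j^+|<1$, and $Z^+=Z+Y+d_0u_0'$ with $Y=\sum_j\omega_j\zeta_jd_ju_j'$.

Terms with $\sigma_j=0$ vanish. Factor $Y=M_1M_2'$, where $M_1$ has columns $\omega_j\zeta_jd_j/\sqrt{\sigma_j}$ and $M_2$ has columns $\sqrt{\sigma_j}\,u_j$. Then

$$\|Y\|_F^2\le30\sum_j\sigma_j\zeta_j^2\le(45\bar a)^2 .$$

The same argument with $p_j$ in place of $d_j$ gives $\|B^{-1}AY\|_F\le45\bar a$. Furthermore, $\|d_0\|\le\bar a/2$ by (2.4), and $B^{-1}Ad_0=\beta(p-\bar p)/2$ has norm at most $\bar a/2$. So both $Z^+-Z$ and $B^{-1}B^+-E$ have Frobenius norm at most $46\bar a$. In particular $B^+$ is nonsingular.

Expand $\frac12\|Z^+\|_F^2$ and use Lemma 1(3):

$$\varphi^+-\varphi\le\sum_j\zeta_j\chi_j+d_0'Zu_0+\tfrac12\|d_0\|-\tfrac12\beta\gamma+\tfrac32(46\bar a)^2 .$$

By (2.3) we have $|\chi_j|\le3\sigma_j$, and therefore

$$\sum_j\zeta_j\chi_j\le2\sum_jc_j\chi_j\tau_j+22.5\,\bar a^2,\qquad d_0'Zu_0+\tfrac12\|d_0\|\le\tfrac54\beta\|v-\bar v\| .$$

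The term $h'q+\frac12\|q\|^2$ changes by at most $-(h+q)'Zp^\circ+\frac12\bar a^2$. By (2.2), the terms linear in $p^\circ$ combine to

$$-(h+q)'Zp^\circ+2\sum_jc_j\chi_j\tau_j=-y'Bp^\circ=-\beta y'(Av^\circ-b).$$

Consequently $\Pi$ changes by at most

$$\beta\Big[\ell(v^\circ,y)-\psi(\bar y)+\tfrac54\|v-\bar v\|-\tfrac12\gamma\Big]+3200\,\bar a^2 .$$

By (2.4), $\frac54\|v-\bar v\|\le\frac18\gamma+\frac{25}{64}$. Using also (2.5) and $\|\bar p\|\le\|p\|+\gamma$, the bracket is at most

$$-\tfrac18\|p\|-\tfrac14\gamma+\tfrac{25}{64}\le1-\tfrac1{16}(1+\|p\|+\|\bar p\|).$$

Finally $-\bar a/16+3200\,\bar a^2\le-\bar a/20$. ∎

**Lemma 4.** Let $R\ne\emptyset$. The pivotal process stops after a finite number $\nu$ of operations, with $N\le N_0+1$. Let $\varphi,\Delta$ refer to its input and $\varphi^+,\Delta^+$ to its output. Then

$$A\tilde v=b,\qquad z^+\in X,\qquad\tilde v+\Delta^+\subset X+\Delta,\tag{2.6}$$

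and for every $\xi\in R$,

$$h'(\tilde v-\xi)+\tfrac14\|\tilde v-z\|^2+\tfrac12\|z^+-\xi\|^2+\varphi^++c_0\nu\le\tfrac12\|z-\xi\|^2+\varphi+2.\tag{2.7}$$

**Proof.** Only (P4) lengthens the list, and it requires $N\le N_0$. So $N\le N_0+1$ always, and an operation (P4) occurs between any two deletions. Every (P4), except possibly the final one, has $\bar a=a$.

Suppose $\nu$ operations have been made: $\nu_4$ of type (P4), at most $\nu_4+1$ deletions, and $\nu'$ others. Since $\sum\beta_i\le1$, Lemmas 2 and 3 give

$$\Pi\le\varphi+1-\frac a{20}(\nu_4-1)+\frac a{50}(\nu_4+1)-0.07\nu'\le\varphi+2-c_0\nu.\tag{2.8}$$

For $\xi\in R$, (2.1) reads

$$\psi(\bar y_i)\le h'\xi+\tfrac12\|\xi-z\|^2-\tfrac12\|\xi-\bar v_i\|^2.\tag{2.9}$$

Together with Lemma 1(1), this shows that $\Pi$ is bounded below independently of $\nu$. Hence the process stops.

At the end $\sum\beta_i=1$. By convexity,

$$\tfrac14\|\tilde v-z\|^2\le\tfrac12\|q\|^2+\tfrac12\sum_i\beta_i\|v_i^\circ-z\|^2,\qquad\|\xi-z^+\|^2\le\sum_i\beta_i\|\xi-\bar v_i\|^2 .$$

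Substituting these and (2.9) into (2.8) gives (2.7).

It remains to prove (2.6). Each (P4) increases $A(V+q)$ by $\beta Av^\circ-Bp^\circ=\beta b$, so $A\tilde v=b$. The point $z^+$ is a convex combination of points of $X$.

Consider the set $V+q+\Delta_{\rm cur}$, where $\Delta_{\rm cur}$ belongs to the current list. Changes of labels leave it fixed, and deletions shrink it. In (P4), the change of $q$ equals $\sum_j(c_j^+-c_j)d_j$, which cancels the shift of $\Delta_{\rm cur}$. So the set is replaced by its sum with

$$\beta v^\circ+[-1,1]d_0=\beta[v,\bar v]\subset\beta X .$$

It starts as $\Delta$, and therefore ends inside $X+\Delta$. ∎

The main iteration has as parameters a number $\theta\in(0,\frac12]$, an integer $K\ge1$, numbers $\rho_k>0$, and a nonincreasing sequence $r_k>0$.

**Algorithm.** Start from $x^0$ with $m$ triples, one for each $i\in I$. Take $d_i=\min\{1,x_i^0/r_0\}\,e_i$ and $c_i=0$, and let the labels be the coordinate vectors of $E^m$. For $k=0,1,\dots$ do the following.

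(1) If $K$ divides $k$, reset $z^k=x^k$.

(2) Put $w^k=(1-\theta)x^k+\theta z^k$ and $h^k=\rho_k\nabla f(w^k)$.

(3) Run the pivotal process on $(z^k/r_k,\ h^k/r_k,\ b/r_k)$ with the current segment basis. Multiply its two output points by $r_k$ and call them $\tilde v^k$ and $z^{k+1}$.

(4) Put $x^{k+1}=(1-\theta)x^k+\theta\tilde v^k$, and multiply every $d_j$ by $1-\theta$.

The points $\tilde v^k$ need not be nonnegative. The following theorem shows that the iterates are.

**Theorem 1.** Under (H1) and (H2) the algorithm is well defined, and $x^k\in R$ and $w^k\in X$ for all $k$. It needs $O(mn)$ storage. Each pivotal operation costs $O(mn+m^3)$ arithmetic operations and square roots.

**Proof.** Let $\Delta_k$ belong to the list at the start of iteration $k$. We show that

$$x^k+\frac{\theta r_k}{1-\theta}\Delta_k\subset X .$$

This holds for $k=0$ because $\theta\le\frac12$. If it holds for $k$, then (2.6) gives

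$$x^{k+1}+\theta r_k\Delta^+\subset(1-\theta)\Big(x^k+\frac{\theta r_k}{1-\theta}\Delta_k\Big)+\theta X\subset X .$$

Now $\Delta_{k+1}=(1-\theta)\Delta^+$ is convex and contains $0$, and $r_{k+1}\le r_k$. So the inclusion holds for $k+1$. In particular $x^k\in X$. Also $Ax^k=b$ and $z^k\in X$ by (2.6).

There are $O(m)$ triples. Store the vectors $Ad_j$ and the products $d_i'd_j$; a new triple costs $O(mn)$. From these data, $B$, $p_j$, $\chi_j$, $W_1$ and $W_2$ are computed in $O(m^3)$ operations. Symmetric elimination on $4E-W_1$ and $25E-W_2$ carries out the tests in (P1) and (P2), and supplies $s$, at the same cost. All remaining work consists of matrix–vector products costing $O(mn)$. ∎

## III Rate of Convergence

In place of strong convexity we use quadratic growth.

**(H3)** $R^*\neq\emptyset$, and there is a known $\mu\in(0,L]$ such that
$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,R^*)^2\qquad(x\in R).$$

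Let $D>0$ satisfy $f(x^0)-f^*\le\frac12\mu D^2$. Such a number is computable. If $\bar g$ is the ordinary reduced gradient at $x^0$, convexity gives $f(x^0)-f^*\le\|\bar g\|\operatorname{dist}(x^0,R^*)$. By (H3) we may take $D=2\|\bar g\|/\mu$, unless $\bar g=0$ and $x^0$ is optimal. Put

$$\Gamma=\log\frac{\sqrt{\det AA'}}{|\det A^I|}+\sum_{i\in I}\max\Big\{0,\log\frac D{x_i^0}\Big\}\ \ge0 .$$

With $\kappa=L/\mu$, choose

$$K=\lceil12\sqrt\kappa\,\rceil,\qquad\theta=1-8^{-1/K},\qquad H=K+m+\Gamma,\qquad\mu_i=\mu(1-\theta)^i.\tag{3.1}$$

The iterations $k=sK+i$ with $0\le i<K$ form stage $s$. For them take

$$\rho_k=\theta/\mu_{i+1},\qquad r_k=2^{-s}D/\sqrt H.\tag{3.2}$$

Since $\theta\le(\log8)/K$, we have

$$L\theta^2\le\mu/32\le\mu_i/4\qquad(0\le i\le K).\tag{3.3}$$

Let $\varphi_k$ be the value of $\varphi$ at the start of iteration $k$, and let $\nu_k$ be the number of pivotal operations in that iteration. Fix a stage $s$, write $r=r_{sK}$, and let $x_s^*$ be the point of $R^*$ nearest to $x^{sK}$. For $k=sK+i$ with $0\le i\le K$, put

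$$G_i=\frac{f(x^k)-f^*}{\mu_ir^2}+\frac{\|z^k-x_s^*\|^2}{2r^2}+\varphi_k .$$

Here $z^k$ is taken after the reset when $i=0$, and before the reset when $i=K$.

**Lemma 5.** Under (H1)–(H3), (3.1) and (3.2), for $0\le i<K$,

$$G_{i+1}+c_0\nu_k+\frac{\|\tilde v^k-z^k\|^2}{8r^2}\le G_i+2+\frac mK\log8 .$$

**Proof.** Write $g=\nabla f(w^k)$. We have $x^{k+1}-w^k=\theta(\tilde v^k-z^k)$, and the points $x^k,x^{k+1},w^k,x_s^*$ lie in $X$. By (H2) and (3.3),

$$\begin{aligned}f(x^{k+1})&\le f(w^k)+g'(x^{k+1}-w^k)+\tfrac12L\theta^2\|\tilde v^k-z^k\|^2\\&\le(1-\theta)f(x^k)+\theta f^*+\theta g'(\tilde v^k-x_s^*)+\tfrac18\mu_{i+1}\|\tilde v^k-z^k\|^2 .\end{aligned}$$

Now $\theta g=\mu_{i+1}h^k$. Inequality (2.7), applied to the scaled data with $\xi=x_s^*/r$, gives

$$\begin{aligned}(h^k)'(\tilde v^k-x_s^*)\le{}&\tfrac12\|z^k-x_s^*\|^2-\tfrac12\|z^{k+1}-x_s^*\|^2-\tfrac14\|\tilde v^k-z^k\|^2\\&+r^2(\varphi_k-\varphi^++2-c_0\nu_k).\end{aligned}$$

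Substitute this, subtract $f^*$, and divide by $\mu_{i+1}r^2=(1-\theta)\mu_ir^2$. It remains to note that $\varphi_{k+1}\le\varphi^++(m/K)\log8$ by Lemma 1(2). ∎

**Theorem 2.** Assume (H1)–(H3), and choose the parameters by (3.1) and (3.2). Then the iterates $x^k$ are feasible and converge to a point $x^*\in R^*$. Moreover:

(1) For every $k\ge0$, with $s=\lfloor k/K\rfloor$,
$$f(x^k)-f^*\le5\mu D^2\,2^{-s},\qquad\|x^k-x^*\|\le70D\,2^{-s/2}.$$

(2) For every $S\ge1$, the first $SK$ iterations contain at most
$$c_0^{-1}\big[(3S+2)(K+m)+2\Gamma\big]$$
pivotal operations.

In particular, let $0<\varepsilon\le\mu D^2$ and $S=\lceil\log_2(5\mu D^2/\varepsilon)\rceil$. A feasible point with $f(x)-f^*\le\varepsilon$ is obtained with $O(\sqrt\kappa\,S)$ gradient evaluations and $O((\sqrt\kappa+m)S+\Gamma)$ pivotal operations.

**Proof.** Put

$$\Phi_s=\frac{2(f(x^{sK})-f^*)}{\mu\,r_{sK}^2}+\varphi_{sK}\ge0 .$$

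In stage $s$, (H3) and the reset give $G_0\le\Phi_s$. Since $\mu_K=\mu/8$ and $r$ is halved between stages, $G_K\ge\Phi_{s+1}$. Summing Lemma 5 over the stage yields

$$\Phi_{s+1}+c_0\sum_{k=sK}^{(s+1)K-1}\nu_k\le\Phi_s+3(K+m).\tag{3.4}$$

For the starting list, $\frac12\operatorname{tr}W_1\le m$ and $|\det B|=|\det A^I|\prod_{i\in I}\min\{1,x_i^0/r_0\}$. As $r_0\le D$, we get $\varphi_0\le m/2+\Gamma$. Hence $\Phi_0\le H+\varphi_0\le2H$. Summing (3.4) proves (2).

By (3.4), $\Phi_s\le(2+3s)H$. So throughout stage $s$, both $G_i$ and the left side of Lemma 5 are at most $(5+3s)H$. Write $D_s=2^{-s/2}D$. Then

$$r^2(5+3s)H=4^{-s}(5+3s)D^2\le5D_s^2 .$$

All terms involved are nonnegative. Therefore, in stage $s$,

$$f(x^k)-f^*\le5\mu D_s^2,\qquad\|z^k-x_s^*\|\le\sqrt{10}\,D_s,\qquad\|\tilde v^k-z^k\|\le\sqrt{40}\,D_s .$$

The first inequality is the first estimate in (1). The other two give $\|\tilde v^k-x_s^*\|\le10D_s$.

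Each $x^k$ with $sK\le k\le(s+1)K$ is a convex combination of $x^{sK}=z^{sK}$ and the points $\tilde v$ of the stage. Hence

$$\|x^k-x_s^*\|\le10D_s\tag{3.5}$$

for these $k$. Any two of them give iterates at distance at most $20D_s$. So the sequence is Cauchy, and its limit satisfies

$$\|x^k-x^*\|\le20\sum_{s'\ge s}D_{s'}\le70D_s .$$

The limit is feasible and has value $f^*$. ∎

The ratio $2^{-1/K}$ for function values depends only on $\kappa$. For large $\kappa$ and high dimension, the order of the gradient count cannot be improved even without constraints [16]. The conditioning of the constraints enters only through the starting quantities $D$ and $\Gamma$, which do not multiply $\log(1/\varepsilon)$.

Hypothesis (H2) is global, whereas [1] assumes convexity only on $R$ and no global Lipschitz constant. The next theorem shows that every problem treated there is nevertheless covered.

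**Theorem 3.** Assume (H1). Let $f$ be twice continuously differentiable on $E^n$, with $\nabla^2f(x)\succeq\lambda E$ for all $x\in R$, where $\lambda>0$. Put $\mu=\lambda/4$. Then the conclusions of Theorem 2 hold whenever the parameter $L$ in (3.1) is sufficiently large.

**Proof.** We use the extension theorem of Azagra and Mudarra [18]. Suppose values $g(x)$ and gradients $\nabla g(x)$ are prescribed on a set $\Omega\subset E^n$, and for some $M>0$,

$$g(x)-g(\bar x)-\nabla g(\bar x)'(x-\bar x)\ge\frac1{2M}\|\nabla g(x)-\nabla g(\bar x)\|^2\qquad(x,\bar x\in\Omega).$$

Then they extend to a convex function on $E^n$ with Lipschitz gradient.

The problem has a unique solution $x^*$, and $\|x^0-x^*\|\le D$. The set $C=\{x\in R\mid\|x-x^*\|\le10D\}$ is compact and convex. On some closed $\eta$-neighbourhood $\Omega$ of $C$ we have $2\mu E\preceq\nabla^2f\preceq L_0E$ for a constant $L_0$. Thus $g=f-\frac\mu2\|\cdot\|^2$ satisfies the condition above with $M=L_0^2/\mu$.

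Extend $g$ and add back $\frac\mu2\|\cdot\|^2$. This gives a $\mu$-strongly convex function $F$ with Lipschitz gradient, whose values and gradients agree with those of $f$ on $\Omega$. In particular $x^*$ minimizes $F$ over $R$, and Theorem 2 applies to $F$ for all large $L$.

In the run on $F$, (3.5) gives $x^k\in C$, and

$$\|w^k-x^k\|=\theta\|z^k-x^k\|\le14\theta D .$$

For large $L$ this is at most $\eta$, so every $w^k$ lies in $\Omega$. The runs on $F$ and on $f$ therefore coincide. ∎

**Remark.** The estimate of [1] is a ratio bound for consecutive iterates beyond an unspecified index. Theorem 2 is an explicit R-linear bound from the first iterate. A ratio bound for a computable subsequence follows from it. Let $\varepsilon_k=70D\,2^{-\lfloor k/K\rfloor/2}$. Retain $x^0$, and then retain $x^k$ whenever $3\varepsilon_k\le\|x^k-x^l\|$, where $x^l$ is the last retained point. The triangle inequality gives $\|x^k-x^*\|\le\frac12\|x^l-x^*\|$, and the test is passed at the latest when $4\varepsilon_k\le\|x^l-x^*\|$.

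Unlike the method of [1], ours need not decrease $f$ at every step, keeps changing its segment basis, and evaluates gradients at nonnegative points that may violate $Ax=b$. The constants $a$ and $N_0$ were chosen for the proof, and no practical efficiency is claimed for these values.

## References

[1] Zhou Huishan, Rate of convergence of an improved reduced gradient method, J. Math. Res. Exposition, 4 (1984), No. 2.

[2] Wolfe, P., Methods of nonlinear programming, in Recent Advances in Mathematical Programming, McGraw-Hill (1963).

[3] Yue Minyi and Han Jiye, A new reduced gradient method, Scientia Sinica, 22 (1979), 1099–1113.

[4] Wang Changyu, On the convergence of an improved reduced gradient method, Kexue Tongbao, 17 (1982), 1030–1033.

[5] Luo, Z.-Q. and Tseng, P., Error bound and reduced-gradient projection algorithms for convex minimization over a polyhedral set, SIAM J. Optim., 3 (1993), 43–59.

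[6] Necoara, I., Nesterov, Yu. and Glineur, F., Linear convergence of first order methods for non-strongly convex optimization, Math. Program., 175 (2019).

[7] Megiddo, N. and Tamir, A., Linear time algorithms for some separable quadratic programming problems, Oper. Res. Lett., 13 (1993).

[8] Xu, Y., First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.

[9] Gladin, E., Kuruzov, I., Pasechnyuk, D., Stonyakin, F., Alkousa, M. and Gasnikov, A., Solving strongly convex-concave composite saddle point problems with a small dimension of one of the groups of variables (in Russian), arXiv:2010.02280.

[10] Usmanova, I., Kamgarpour, M., Krause, A. and Levy, K. Y., Fast projection onto convex smooth constraints, ICML (2021), arXiv:2109.09835.

[11] Fomin, I. and Gasnikov, A. V., Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441.

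[12] Vaidya, P. M., A new algorithm for minimizing convex functions over convex sets, Math. Program., 73 (1996).

[13] Tarasov, S. P., Khachiyan, L. G. and Erlikh, I. I., The method of inscribed ellipsoids, Soviet Math. Dokl., 37 (1988).

[14] Lewis, D. R., Finite dimensional subspaces of $L_p$, Studia Math., 63 (1978).

[15] Korpelevich, G. M., The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody, 12 (1976).

[16] Nesterov, Yu., Introductory Lectures on Convex Optimization, Kluwer (2004).

[17] Auslender, A. and Teboulle, M., Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim., 16 (2006).

[18] Azagra, D. and Mudarra, C., An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl., 446 (2017).
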